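# Data-Driven Regulation of Bounded Analytic Systems: Learning a Reachable Moving Optimum from Sampled Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article considers the regulation of an unknown nonlinear plant to an unknown optimal operating point that is moved by an unknown, possibly chaotic, exosystem. The only measurement is one value of the cost per sampling period, and the period is fixed. The dynamics and the cost are assumed real analytic, and the dynamics forward complete, with a state that stays in a compact set for all inputs from a given compact convex set. We construct a single randomized regulator that needs no model, order bound, observability, minimum-phase property, or convexity of the cost. With exact measurements, it almost surely learns the response to every admissible future input, over horizons that tend to infinity, while its dither vanishes. If past inputs cause no lasting loss, its average cost matches that of a controller that knows the model and the initial state. If the optimal regime satisfies dissipativity and stabilizability conditions, the tracking error converges to zero in continuous time. These conclusions hold to any prescribed accuracy under sufficiently small noise of known bound. Both control objectives can be unattainable when the cost is only $C^\infty$. The result is a solvability theorem: the regulator has growing memory, and no convergence rate is given.

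## I. INTRODUCTION

Many processes must be held at an operating point that moves with a persistent disturbance. When the deviation from that point is measured, this is the output regulation problem, which is solved by placing a model of the disturbance in the controller [1]–[3]. For nonlinear systems such an internal model is rarely available in closed form. Moreover, exact regulation by a smooth finite-dimensional controller is generally lost under unstructured perturbations [4].

These difficulties have led to regulators that learn the internal model from data. Least-squares identifiers are used in [5] and Gaussian processes in [6], with an asymptotic error that depends on the quality of the fit. Exact regulation is obtained in [7] for minimum-phase plants with a linear exosystem and a polynomial steady-state input. Harry, Guay, Wang, and Braatz [8] learn the steady-state map by Gaussian process regression on a sliding window. They treat plants of relative degree one, measure the error continuously, assume that the map lies in a given reproducing kernel Hilbert space, and aim at a small residual error. They close by proposing an extension to systems whose optimal operating point is unknown. That problem is the subject of this article.

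When the operating point is unknown, the error cannot be measured, and only a cost is available. Classical extremum seeking then gives convergence to a neighbourhood of a constant optimum [9]. Exact tracking of a moving optimum is achieved in [10] for static, strongly convex costs, with dither frequencies and gains that grow without bound. Internal-model feedback optimization [11] tracks exactly with dynamic plants, but uses a model of the exosystem.

At a fixed sampling rate, exact tracking requires prediction, and prediction conflicts with regulation. The cost is flat at the optimum, so information is lost exactly where the plant should operate. A chaotic exosystem must nevertheless be observed forever, and any excitation that does not vanish prevents convergence. Analytic systems are known to have universal inputs, which distinguish all distinguishable states [12], [13]. Related ideas give output feedback stabilization of known observable plants [14], [15], and analyticity has recently been used for identification [16], [17]. In reinforcement learning, optimality on average is attainable for countable classes of deterministic environments through recurring bursts of exploration [18]. Such bursts would prevent the error from converging here.

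We show that the conflict can be resolved for analytic, forward complete systems that remain bounded under a compact convex set of inputs. The following statements hold for exact measurements, with probability one.

1. For any nominal input policy, a vanishing dither suffices to predict the response to all admissible inputs, including those that are never applied (Theorem 1).
2. One regulator matches the average cost of a fully informed controller whenever past inputs cause no lasting loss. It achieves $e(t)\to0$ whenever the optimal regime is dissipative and can be stabilized with full information (Theorem 2).
3. With a cost that is only $C^\infty$, both objectives can fail for every regulator, even when the model is known (Theorem 3).

The first two statements persist to any prescribed accuracy under sufficiently small noise of known bound.

Several ingredients are borrowed. The search through a countable list of designs follows Mårtensson [19]. States are represented by their future responses as in [20]. The identifier is of set-membership type [21] and explores according to its own uncertainty, as in [22]. Passing from a finitely generated ideal to uniform analytic estimates is the idea of [23]. We also use the ray argument of [24], a covering argument in the style of [25], and dissipativity arguments from predictive control [26], [27]. The new steps are a quantitative window property that needs no observability (Lemma 4), and a proof that the dither can vanish even if the search stops at a wrong design (Theorem 1).

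Section II states the problem, and Section III presents the tools. The regulator and the main results are in Section IV. Examples are given in Section V and conclusions in Section VI. The Appendix proves Lemmas 2–4.

**Notations:** $|\cdot|$ is the maximum norm of a vector or the supremum norm of a signal. For a real set $Q$, $Q_r$ is its open complex $r$-neighbourhood, and $D_r=[0,1]_r$. The letters $C,C',C_1,\dots$ denote positive constants.

## II. PROBLEM FORMULATION

Consider the plant and exosystem

$$\dot z=f(z,w,u),\qquad \dot w=s(w),\qquad x=\mathrm{col}(z,w)\in\mathbb R^n, \tag{1}$$

with input $u\in\mathbb R^{n_u}$ and scalar cost $\ell(x,u)$. Uncertain parameters are included in $w$, and any inner feedback loop is included in $f$. The deviation from the optimal operating point is a continuous function $e=h(x)$, which is not measured.

Fix a period $T>0$ and a nonempty compact convex set $U\subset C([0,T],\mathbb R^{n_u})$. An input is *admissible* if it is given by an element of $U$ on each period. For example, $U$ may consist of the constants in a box, or of all signals obeying given amplitude and rate limits.

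For $u\in U$, let $F(x,u)$ be the state reached from $x$ after one period, and let $H(x,u)$ be the integral of $\ell$ over that period. At the end of each period the regulator receives one number $y$ with

$$|y-H(x,u)|\le\nu, \tag{2}$$

where $\nu\in[0,1]$ is known. A *regulator* selects the next element of $U$ from past data and its own random draws. The noise may depend on the past, but not on later draws.

Let $G_j(x)$ be the least cost over $j$ periods that an admissible input can achieve from $x$. It is attained by a controller that knows the model and the initial state.

**Problem 1.** Design a regulator that depends only on $T$, $U$, and $\nu$ such that, for $\nu=0$, almost surely

$$\lim_{j\to\infty}\frac1j\Big(\int_0^{jT}\ell\,dt-G_j(x(0))\Big)=0, \tag{3}$$

$$\lim_{t\to\infty}|e(t)|=0. \tag{4}$$

The first assumption is used throughout. The second is used only for (3), and the third only for (4).

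**Assumption 1** (Analyticity and boundedness). The functions $f,s,\ell$ are real analytic for $x$ in an open set $\Omega$ and $u$ in a neighbourhood of the admissible input values. Under admissible inputs, solutions that start in $\Omega$ exist and remain in $\Omega$ for all $t\ge0$. There is a compact set $X\subset\Omega$ with $x(0)\in X$ and $F(X\times U)\subset X$.

**Assumption 2** (No lasting loss). As $j\to\infty$, $G_j(x)-G_j(x')=o(j)$, uniformly over $x,x'\in X$ with the same component $w$.

Assumption 2 holds for every continuous cost if plant trajectories with the same $u$ and $w$ converge to each other uniformly. It does not require solvability of the regulator equations.

**Assumption 3** (Stabilizable optimal regime). There are continuous functions $S(x)$ and $H^\star(w)$ such that the *excess*

$$E(x,u)=H(x,u)-H^\star(w)+S(x)-S(F(x,u))$$

is nonnegative on $X\times U$. Call a two-sided sampled trajectory in $X$ *ideal* if its excess is zero in every period, and let $\mathcal A$ be the set of its sampled states, taken over all ideal trajectories. Then:

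(i) $S=0$ on $\mathcal A$, and $e(t)\equiv0$ along ideal trajectories;

(ii) the least total excess $W(x)=\inf\sum_{j\ge0}E(x_j,u_j)$ from $x_0=x$ is finite on $X$ and tends to zero as $\mathrm{dist}(x,\mathcal A)\to0$.

In ordinary regulation and extremum seeking, $\ell\ge\ell^\star(w)$ for a continuous $\ell^\star$, with equality only where $e=0$. One then takes $S=0$ and lets $H^\star$ be the integral of $\ell^\star$ over a period, so that (i) is automatic. Condition (ii) concerns a fully informed controller only. The storage function $S$ allows economic costs as in [26]. None of $n$, $X$, $S$, $H^\star$, or $\mathcal A$ is known to the regulator.

## III. PRELIMINARIES

### A. Response Functions

A *word* of length $l\ge1$ is an element of $U^l$. The *response* $\phi_x(\mathbf v)$ is the cost of the last period when the word $\mathbf v$ is applied from $x$. We write $F(x,\mathbf v)$ for the state reached, and $H(x,\mathbf v)$, $E(x,\mathbf v)$ for the sums over the word.

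For any real function $\psi$ on words, we use the following notation.

- $\psi[\mathbf v]$ is the vector of values of $\psi$ on the prefixes of $\mathbf v$.
- $\|\psi\|_j$ is the supremum of $|\psi|$ on words of length at most $j$, with $\|\psi\|_0=0$.
- The *shift* of $\psi$ by $\mathbf p$ is $\mathbf v\mapsto\psi(\mathbf p\mathbf v)$. The shift of $\phi_x$ by $\mathbf p$ is $\phi_{F(x,\mathbf p)}$.

A continuous function $g$ on $U^l$ is of *class $(r,B)$* if, for all $\mathbf u,\mathbf v\in U^l$, the function $\theta\mapsto g((1-\theta)\mathbf u+\theta\mathbf v)$ extends holomorphically to $D_r$ with modulus at most $B$.

For an integer $K\ge1$, let $\mathcal B_K$ be the set of $\psi$ such that $\psi$ and all its shifts are, on each $U^l$, Lipschitz with constant $K^l$ and of class $(K^{-l},K)$. This set is convex, invariant under shifts, and increasing in $K$. By the theorems of Arzelà–Ascoli and Montel, it is compact for uniform convergence on each $U^l$.

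**Lemma 1.** Let Assumption 1 hold.

(a) For every compact $Q\subset\Omega$ and every $l$, there is $r>0$ such that the functions $(x,\theta)\mapsto\phi_x((1-\theta)\mathbf u+\theta\mathbf v)$, with $\mathbf u,\mathbf v\in U^l$, extend holomorphically to $Q_r\times D_r$. The extensions are uniformly bounded and depend continuously on $(\mathbf u,\mathbf v)$ in the supremum norm.

(b) There is $K_*$ such that $\phi_x\in\mathcal B_{K_*}$ for all $x\in X$.

*Proof:* The solutions from $Q$ over $l$ periods fill a compact subset of $\Omega$. Near this set and the admissible input values, $f,s,\ell$ have bounded Lipschitz holomorphic extensions. By Gronwall's inequality, a complex perturbation of size $\delta$ in the initial state and input changes the solution and each period's cost by at most $C^l\delta$, as long as $C^l\delta$ is below a fixed radius. Holomorphic dependence on parameters gives (a). For $Q=X$, the compact set, the bounds, and $C$ can be chosen independently of $l$, which gives (b). $\Box$

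### B. Dither

Fix sequences $\mathbf d^1,\mathbf d^2,\ldots\in U^{\mathbb N}$ such that every tail of this list is dense in the product topology. Their prefixes $\mathbf d^i_l\in U^l$ are called *test words*. For an integer $R\ge2$, an *$R$-dither* of $\bar{\mathbf u}\in U^l$ is the random word

$$\bar{\mathbf u}+\frac1R\sum_{i=1}^R\sigma_i(\mathbf d^i_l-\bar{\mathbf u}),$$

where $\sigma$ is uniform on the simplex $\Sigma=\{\sigma\ge0:\sum\sigma_i\le1\}$. It lies in $U^l$, within distance $\operatorname{diam}U/R$ of $\bar{\mathbf u}$.

**Lemma 2.** For every $r>0$ there is $C_r\ge1$ with the following property. Let $g$ be of class $(r,B)$ with $\max_{i\le R}|g(\mathbf d^i_l)|\ge a>0$, and put $b=1+\log(B/a)$. If $\mathbf u$ is an $R$-dither of any word in $U^l$, then

$$\mathbb P\big(|g(\mathbf u)|\le ta\big)\le C_rR^{R+1}\,t^{1/(C_rb)},\qquad 0<t\le1.$$

Fix $m\ge1$ and call the words of length $m$ *blocks*. The next lemma shows that dither reveals a difference between two responses, whatever nominal inputs are used.

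**Lemma 3.** For each $m$ there are integers $A(K,l)\ge2^lK^{ml}$, nondecreasing in $K$ and strictly increasing in $l$, with the following property. Let $\psi,\psi'\in\mathcal B_K$ satisfy $\|\psi-\psi'\|_{ml}\ge2^{-l}$. Let $R\ge A=A(K,l)$ and $\kappa=\exp(-R^A)$.

Suppose that blocks $\mathbf u_1,\dots,\mathbf u_l$ are generated successively as follows. At step $j$, a nominal block and an integer $R_j$ are chosen, and $A\le R_j\le R$ has conditional probability at least $p$ given the earlier steps. A fresh $R_j$-dither of the nominal block is then drawn, and $\mathbf u_j$ lies within distance $\kappa$ of it. Then, with probability at least $p^l/2$,

$$\big|\psi[\mathbf u_1\cdots\mathbf u_l]-\psi'[\mathbf u_1\cdots\mathbf u_l]\big|\ge\kappa. \tag{5}$$

### C. Codebooks and the Window Property

For each pair of positive integers $(L,J)$, put $m=LJ$ and draw a *codebook* $\mathbf c^1,\mathbf c^2,\ldots\in U^m$. To form $\mathbf c^i$, cut $\mathbf d^i_m$ into $J$ pieces of length $L$, and replace each piece by an independent $(i+L)$-dither of it. Every codebook is dense in $U^m$. The codebooks are drawn once, before operation.

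**Lemma 4.** Under Assumption 1, there are $L$ and $J$ such that the following holds for almost every codebook and all sufficiently large $K$. For all $i,j\ge1$ and $x,x'\in X$,

$$\big\|\phi_{F(x,\mathbf c^i)}-\phi_{F(x',\mathbf c^i)}\big\|_j\le K^j\,2^{i^2}\,\big|\phi_x[\mathbf c^i]-\phi_{x'}[\mathbf c^i]\big|^{1/2}. \tag{6}$$

Thus a window of $m$ measurements determines the response to every future input through a Hölder map. This map takes the place of the steady-state map in [3], [8], and its regularity follows from Assumption 1 alone.

## IV. SET-MEMBERSHIP NONLINEAR REGULATOR

The regulator works in *stages*, which run through a fixed list of all triples $(L,J,K)$ of positive integers. Within a stage, time is divided into blocks of $m=LJ$ periods, numbered $k=0,1,\dots$. In block $k$, the initial state is $x_k$, the input is a codeword $\mathbf u_k=\mathbf c^{i_k}$, and the measurements form a vector $\mathbf y_k\in\mathbb R^m$.

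For $\psi\in\mathcal B_K$, let $\psi_k$ be its shift by $\mathbf u_0\cdots\mathbf u_{k-1}$. The set of *hypotheses* $\mathcal V_k$ consists of all $\psi\in\mathcal B_K$ such that, for all $a,b<k$ and $j\ge1$,

$$|\psi_a[\mathbf u_a]-\mathbf y_a|\le\nu, \tag{7}$$

$$\|\psi_{a+1}-\psi_{b+1}\|_j\le K^j2^{i^2}\big(|\mathbf y_a-\mathbf y_b|+2\nu\big)^{1/2}\quad\text{if } i_a=i_b=i. \tag{8}$$

The sets $\mathcal V_k$ are compact, convex, and decreasing. Agreement among the hypotheses is measured by

$$\hat N_k=\sup\{N\in\mathbb Z_{\ge0}:\ \|\psi_k-\psi'_k\|_{mN}\le2^{-N}\ \text{for all }\psi,\psi'\in\mathcal V_k\}.$$

Let $N_{\max}=\lfloor\log_2(1/\nu)\rfloor$, with $N_{\max}=\infty$ for $\nu=0$, and set

$$N_0=0,\qquad N_k=\min\{\hat N_k,\ N_{k-1}+1,\ N_{\max}\}. \tag{9}$$

Shifting by one block shortens the horizon of agreement by one block, so $\hat N_{k+1}\ge\hat N_k-1$. Hence

$$|N_{k+1}-N_k|\le1. \tag{10}$$

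The design functions are

$$\begin{aligned}
R^-(N)&=\lceil\log(N+3)\rceil, & R^+(N)&=A(K,N+1),\\
q(N)&=\exp\!\big(-R^+(2N)^{R^+(2N)}\big), & \lambda(N)&=\#\{l\ge1:A(l,l)\le\log\log(N+3)\}.
\end{aligned}$$

Here $R^+\ge R^-$, and $q$ is decreasing with $q(N)\le\exp(-4^N)$. The function $\lambda$ increases to infinity in steps of at most one. The prediction horizon is $l_k=\lambda(N_k)$ blocks.

**Algorithm 1** (block $k$ of a stage).

1. If $\mathcal V_k$ is empty, *reject* the triple, discard the data, and start the next stage.
2. Otherwise compute $N_k$, select $\psi\in\mathcal V_k$, and set $\hat\psi_k=\psi_k$.
3. Choose a nominal block $\bar{\mathbf u}_k\in U^m$ from past data.
4. With probability $1/(N_k+2)$ set $R=R^+(N_k)$, and otherwise set $R=R^-(N_k)$. Draw an $R$-dither of $\bar{\mathbf u}_k$.
5. Apply the first codeword within distance $q(N_k)$ of this dither.

All selections, here and in the proofs, are taken Borel measurable. This is possible because $\mathcal V_k$ is a compact-valued map of the data with closed graph.

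The first result holds for any nominal policy in line 3.

**Theorem 1.** Let Assumption 1 hold. For almost every draw of the codebooks and every $\bar l$, there is $\nu_0>0$ such that the following holds almost surely if $0\le\nu\le\nu_0$. Only finitely many triples are rejected, and for all large $k$ in the final stage, $l_k\ge\bar l$ and

$$\|\hat\psi_k-\phi_{x_k}\|_{ml_k}\le2^{-l_k},\qquad |\mathbf u_k-\bar{\mathbf u}_k|\le2^{-l_k}\,l_k^{-ml_k}. \tag{11}$$

In particular, $l_k\to\infty$ if $\nu=0$.

*Proof:* Fix codebooks and a triple for which (6) holds with $K\ge K_*$. In a stage with this triple, $\phi_{x_0}$ always satisfies (7) and (8), so the triple is never rejected. Only the finitely many triples up to this one in the list can therefore occur.

Fix any of these triples, and let $\mathcal N$ be the event that it is used and never rejected. It suffices to prove the conclusions on $\mathcal N$. The sets $\mathcal V_k$ of this triple need not contain the true response.

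Two conventions are used. First, an application of Lemma 3 may be *interrupted*, because the stage ends or $N_k$ leaves a required range. We then complete the sequence with imaginary blocks that satisfy the hypotheses of the lemma. The lemma thus bounds from below the probability of an interruption or of (5). Second, we use the following consequence of Lévy's zero–one law. If events $\mathcal E_k$ have conditional probability at least $p>0$ given the past at infinitely many times $k$, then almost surely infinitely many of them occur.

*Step 1: The hypotheses come to agree with each other.* Fix an integer $N\ge0$. We show that, for $\nu$ small enough, the event $\mathcal N\cap\{\liminf N_k=N\}$ has probability zero.

Take $\nu$ so small that $N<N_{\max}$, and call $k$ *critical* if $N_k=\hat N_k=N$. On this event $N_{k-1}\ge N_k=N$ infinitely often. By (9), infinitely many times are then critical.

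At a critical time there are $\psi,\psi'\in\mathcal V_k$ with $\|\psi_k-\psi'_k\|_{m(N+1)}>2^{-N-1}$. Unless $N_{k+j}$ falls below $N$, (10) gives $N\le N_{k+j}\le2N$ for $0\le j\le N$. Lemma 3 then applies to the word $\mathbf v_k=\mathbf u_k\cdots\mathbf u_{k+N}$ with

$$l=N+1,\qquad A=R^+(N),\qquad R=R^+(2N),\qquad p=\frac1{2N+2},$$

because $q(N_{k+j})\le q(N)\le\kappa=\exp(-R^A)$.

On the event considered there are only finitely many interruptions. So, almost surely on this event, (5) holds at infinitely many critical times. At each of them, one of $\psi_k,\psi'_k$, which we call $\chi^k\in\mathcal B_K$, satisfies

$$\big|\chi^k[\mathbf v_k]-(\mathbf y_k,\dots,\mathbf y_{k+N})\big|\ge\kappa/2. \tag{12}$$

Choose $I$ such that the first $I$ codewords are $q(N+1)$-dense in $U^m$. At a critical time $N_{k-1}\le N+1$, so $i_{k-1}\le I$. By compactness, there is an infinite set of critical times satisfying (12) along which $i_{k-1}$ is constant and both $\mathbf y_{k-1}$ and $\chi^k$ converge.

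Take $k$ and $k'>k+N$ in this set. By construction, $\chi^{k'}=\psi_{k'}$ for some $\psi\in\mathcal V_{k'}$. By (7), $\psi_k[\mathbf v_k]$ is within $\nu$ of $(\mathbf y_k,\dots,\mathbf y_{k+N})$. Applying (8) with $a=k-1$ and $b=k'-1$ gives

$$\frac\kappa2\le\nu+K^{m(N+1)}2^{I^2}\big(|\mathbf y_{k-1}-\mathbf y_{k'-1}|+2\nu\big)^{1/2}+\|\chi^{k}-\chi^{k'}\|_{m(N+1)}.$$

Letting $k,k'\to\infty$ yields $\kappa/2\le\nu+K^{m(N+1)}2^{I^2}\sqrt{2\nu}$. Since $\kappa$ and $I$ do not depend on $\nu$, this is false for small $\nu$.

Consequently, for every $\bar N$ and all sufficiently small $\nu\ge0$, we have $\liminf N_k\ge\bar N$ almost surely on $\mathcal N$.

*Step 2: The hypotheses come to agree with the plant.* Call $k$ *wrong* if the first inequality in (11) fails. We claim that there is $N^*$, independent of $\nu$, such that a wrong time with $N_k\ge N^*$ is followed by rejection with conditional probability at least $1/4$.

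Write $N=N_k$ and $l=\lambda(N)$. For large $N$ we have $l\ge\max\{K,K_*\}$, so $\hat\psi_k$ and $\phi_{x_k}$ both lie in $\mathcal B_l$. Put

$$A=A(l,l),\qquad R=\lceil2\log N\rceil,\qquad p=1-2/N.$$

Since $l\le A\le\log\log(N+3)$, we have $R^A=o(N)$. By (10), for large $N$ and $0\le j<l$,

$$A\le R^-(N_{k+j})\le R,\qquad q(N_{k+j})\le3\cdot2^{-N}<\kappa=\exp(-R^A).$$

Also $R^-$ is selected with probability at least $p$, and $p^l\ge1/2$. By Lemma 3, with probability at least $1/4$ either the triple is rejected or

$$|\hat\psi_k[\mathbf v]-\phi_{x_k}[\mathbf v]|>3\cdot2^{-N},\qquad \mathbf v=\mathbf u_k\cdots\mathbf u_{k+l-1}.$$

In the second case $\mathcal V_{k+l}$ is empty. Indeed, for any $\psi\in\mathcal V_{k+l}\subset\mathcal V_k$, the vector $\psi_k[\mathbf v]$ would be within $2^{-N}$ of $\hat\psi_k[\mathbf v]$, because $l\le N\le\hat N_k$. It would also be within $2\nu\le2\cdot2^{-N}$ of $\phi_{x_k}[\mathbf v]$, by (2), (7), and $N\le N_{\max}$.

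This proves the claim. Hence, almost surely on $\mathcal N$, only finitely many times with $N_k\ge N^*$ are wrong.

*Step 3: Size of the dither.* For large $N_k$,

$$|\mathbf u_k-\bar{\mathbf u}_k|\le\frac{\operatorname{diam}U}{R^-(N_k)}+q(N_k)\le\frac1{\log\log(N_k+3)}\le\frac1{A(l_k,l_k)}\le2^{-l_k}l_k^{-ml_k}.$$

Choosing $\bar N$ in Step 1 large enough for Steps 2 and 3, and with $\lambda(\bar N)\ge\bar l$, completes the proof. $\Box$

The nominal block is now chosen by discounted planning. Put

$$\tau_k=\sqrt{1+l_k},\qquad\beta_k=1-1/\tau_k.$$

The *predicted cost* of $\mathbf v\in U^{ml_k}$ is the weighted sum of the entries of $\hat\psi_k[\mathbf v]$, where successive blocks have weights $1,\beta_k,\beta_k^2,\dots$. Take the first test word of this length whose predicted cost is within $2^{-l_k}$ of the minimum, and let $\bar{\mathbf u}_k$ be its first block. If $l_k=0$, take $\bar{\mathbf u}_k=\mathbf d^1_m$.

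The resulting regulator depends only on $T$, $U$, and $\nu$. The main result is the following.

**Theorem 2.** Let Assumption 1 hold, and let Algorithm 1 be run with discounted planning.

(a) If Assumption 2 holds and $\nu=0$, then (3) holds almost surely.

(b) If Assumption 3 holds and $\nu=0$, then $e(t)\to0$ almost surely.

(c) For almost every draw of the codebooks and every $\varepsilon>0$, there is $\nu_0>0$ such that, for $0\le\nu\le\nu_0$, the upper limit in (3) under Assumption 2, and the upper limit in (4) under Assumption 3, is almost surely at most $\varepsilon$.

*Proof:* It suffices to prove (c), which includes $\nu=0$ for every $\varepsilon$. Once the codebooks are fixed, only finitely many block lengths can occur, so we may fix $m$. By Theorem 1, we may assume that (11) holds and $l_k\ge\bar l$ for all large $k$, where $\bar l\ge K_*$ is as large as we wish.

*Step 1: The Bellman inequality.* Let $M=m\max_{X\times U}|H|$. For $\tau\ge1$ and $\beta=1-1/\tau$, define

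$$V_\tau(x)=\min\sum_{j\ge0}\beta^jH(x_j,\mathbf u_j),$$

where the minimum is over sequences of blocks applied from $x$. Since $\sum\beta^j=\tau$, we have $|V_\tau|\le M\tau$ and $|V_\tau-V_{\tau'}|\le M|\tau-\tau'|$.

By (11), predicted and true discounted costs over $l_k$ blocks differ by at most $m\tau_k2^{-l_k}$. By (11) and Lemma 1(b), replacing $\bar{\mathbf u}_k$ by $\mathbf u_k$ changes the true cost by at most the same amount. The tail beyond $l_k$ blocks is at most $M\tau_k\beta_k^{l_k}$ in modulus. Therefore

$$H(x_k,\mathbf u_k)+\beta_kV_{\tau_k}(x_{k+1})-V_{\tau_k}(x_k)\le r_k, \tag{13}$$

where $r_k=(1+3m\tau_k)2^{-l_k}+2M\tau_k\exp(-l_k/\tau_k)$. This bound tends to zero as $l_k\to\infty$. Moreover, (10) gives $|\tau_{k+1}-\tau_k|\le1/\tau_k$.

*Step 2: Average cost under Assumption 2.* Let $\omega(\tau)$ be the supremum of $V_\tau(x)-V_\tau(x')$ over states with the same $w$. We first show that $\omega(\tau)=o(\tau)$.

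Divide time into stretches of $j$ blocks. From $x$, use on each stretch an input that is optimal for that stretch. By Assumption 2, its cost on each stretch exceeds that of any trajectory from $x'$ by at most $o(j)$. Freezing the discount factor on each stretch gives

$$\omega(\tau)\le\frac{o(j)+2Mj^2/\tau}{1-\beta^j}.$$

Dividing by $\tau$ and letting first $\tau\to\infty$ and then $j\to\infty$ proves the assertion.

Let $(x'_k,\mathbf u'_k)$ be any admissible trajectory from $x(0)$, observed at the same block times. It satisfies the reverse of (13) with right-hand side zero. With $\Gamma_k=V_{\tau_k}(x_k)-V_{\tau_k}(x'_k)$, subtraction gives

$$H(x_k,\mathbf u_k)-H(x'_k,\mathbf u'_k)\le\Gamma_k-\Gamma_{k+1}+\frac{2M+\omega(\tau_k)}{\tau_k}+r_k.$$

The first difference telescopes, and $|\Gamma_k|\le2M\sqrt{1+k}$. The remaining terms are at most $\varepsilon$ if $\bar l$ is large. These bounds are uniform in the comparison trajectory, so the upper limit in (3) is at most $\varepsilon$.

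*Step 3: The function $W$ under Assumption 3.* We use the following fact.

($*$) For every $\delta>0$ there are $j_0$ and $c>0$ such that a state lies within $\delta$ of $\mathcal A$ whenever it is preceded and followed by $j_0$ blocks whose total excess is below $c$.

If ($*$) failed, a diagonal limit in the compact set $X\times U^m$ would give an ideal trajectory through a point outside $\mathcal A$.

By ($*$), every trajectory of finite total excess approaches $\mathcal A$. Given $x$, follow a nearly optimal input until the state enters an open neighbourhood of $\mathcal A$ on which $W$ is small. The same input takes nearby states into that neighbourhood with nearly the same excess. Hence $W$ is upper semicontinuous.

The functions $W_\tau(x)=\min\sum_j\beta^jE(x_j,\mathbf u_j)$ are continuous, nondecreasing in $\tau$, and at most $W$. The sets of input sequences with discounted excess at most $\lim_\tau W_\tau(x)$ are nonempty, compact, and nested. A common element has total excess at most this limit, so $W_\tau\uparrow W$. Thus $W$ is also lower semicontinuous, and $W_\tau\to W$ uniformly by Dini's theorem.

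*Step 4: Removal of the storage function.* Let $P_\tau(w)$ be the discounted sum of $H^\star$ along the exosystem trajectory, with the same block weights. It does not depend on the input. Summation by parts gives $V_\tau=\tilde V_\tau-S+P_\tau$, where

$$\tilde V_\tau(x)=\min\sum_{j\ge0}\beta^j\Big(E(x_j,\mathbf u_j)+\frac{S(x_{j+1})}\tau\Big).$$

Fix $\delta>0$. Since $S$ is continuous and vanishes on $\mathcal A$, ($*$) gives $j_0$ and $C$ such that $|S(x_j)|\le\delta+C\sum_{|i-j|\le j_0}E(x_i,\mathbf u_i)$ for $j\ge j_0$, along every trajectory. For $\tau\ge2$ it follows that

$$\frac1\tau\sum_j\beta^j|S(x_{j+1})|\le\delta+\frac{C'}\tau\Big(1+\sum_j\beta^jE(x_j,\mathbf u_j)\Big).$$

Since $W_\tau\le\max W$, we conclude that $\tilde V_\tau\to W$ uniformly.

The left-hand side of (13) equals

$$E(x_k,\mathbf u_k)+S(x_{k+1})/\tau_k+\beta_k\tilde V_{\tau_k}(x_{k+1})-\tilde V_{\tau_k}(x_k).$$

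So for any $\delta>0$, a large enough $\bar l$ gives

$$E(x_k,\mathbf u_k)+W(x_{k+1})-W(x_k)\le\delta\quad\text{for all large }k. \tag{14}$$

*Step 5: The error.* We claim that (14) implies $\limsup|e(t)|\le\varepsilon$ if $\delta$ is small enough. Otherwise, take violating trajectories for a sequence $\delta\to0$. Renumber each so that block $0$ is a very late block on which $|e|$ exceeds $\varepsilon$, and pass to a diagonal limit.

The limit is a two-sided trajectory with $\max|e|\ge\varepsilon$ on block $0$ and

$$0\le E(x_k,\mathbf u_k)\le W(x_k)-W(x_{k+1}),\qquad k\in\mathbb Z.$$

Its total excess is finite because $W$ is bounded. By ($*$), $x_k$ approaches $\mathcal A$ as $k\to-\infty$, so $W(x_k)\to0$ in that direction. Since $W(x_k)$ is nonnegative and nonincreasing, it is identically zero. The trajectory is therefore ideal and has $e\equiv0$, which is a contradiction. $\Box$

**Remark 1.** The spread of $\mathcal V_k$ plays the role that the posterior variance plays in [8], but it is measured over future responses. By (10), disagreement among the hypotheses appears at a long horizon before it can affect the next measurement. The dither therefore grows in time when the exosystem approaches an unfamiliar region. This is why the error converges at all times, and not only on average.

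**Remark 2.** Theorem 2 establishes solvability and does not provide a practical algorithm. The regulator stores all data of a stage and solves infinite-dimensional optimization problems. No convergence rate or explicit value of $\nu_0$ is claimed. Since the regulator is not finite-dimensional, there is no conflict with [4].

## V. EXAMPLES

In Examples 1 and 2, the exosystem is any forward complete analytic system on $\mathbb R^{n_w}$, started in a compact set $\mathbb W$ that is invariant in both time directions. The cost is an analytic function of one plant coordinate and of $w$. It need not be convex, but it has a unique global minimizer $z^\circ(w)$, which is of class $C^2$. The set $U$ is defined by amplitude and rate limits that are large enough to admit the steady-state input.

### A. Example 1: Controlled Lorenz System

Consider the plant of [8, Example 1] with an inner proportional loop,

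$$\dot z_1=a_1(z_3-z_1),\qquad \dot z_2=-a_2z_2+z_1z_3,\qquad \dot z_3=z_1(a_3-z_2)-(1+k_p)z_3+u,$$

where $a_1,a_2>0$, the cost is $\ell(z_3,w)$, and $e=z_3-z^\circ(w)$.

With $z_3=z^\circ(w)$, the first two equations have unique bounded two-sided solutions $z_1^\star(w)$ and $z_2^\star(w)$, which are continuous on $\mathbb W$. The third equation then defines $u^\star(w)$. With $\bar z_i=z_i-z_i^\star$,

$$\begin{aligned}
\dot{\bar z}_1&=a_1(e-\bar z_1),\qquad \dot{\bar z}_2=-a_2\bar z_2+z^\circ\bar z_1+z_1e,\\
\dot e&=(a_3-z_2^\star)\bar z_1-z_1\bar z_2-(1+k_p)e+u-u^\star.
\end{aligned}$$

For $V=c\bar z_1^2+\bar z_2^2+e^2$, the terms in $z_1\bar z_2e$ cancel. Taking first $c$ and then $k_p$ large gives $\dot V\le-\alpha V+2e(u-u^\star)$ with $\alpha>0$. A large sublevel set of $V$ over $\mathbb W$ serves as $X$ in Assumption 1.

The input $u^\star$ gives exponential convergence, so $W\le C\sqrt V$. Since $V=0$ on $\mathcal A$, Assumption 3 holds with $S=0$. For $\nu=0$, Theorem 2 gives $e(t)\to0$ almost surely, although neither $e$ nor $w$ is measured.

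### B. Example 2: A Non-Minimum-Phase Plant

Consider

$$\dot z_1=z_1+z_2,\qquad\dot z_2=-4z_1-3z_2+u,$$

with cost $\ell(z_2,w)$ and $e=z_2-z^\circ(w)$. The transfer function from $u$ to $z_2$ has a zero at $1$ and a double pole at $-1$. The only bounded motion with $e\equiv0$ has

$$z_1=z_1^\star(w)=-\int_0^\infty\exp(-t)\,z^\circ(w(t))\,dt,\qquad w(0)=w.$$

The plant is exponentially stable, so Assumption 1 holds. The steady-state input gives $W\le C(|z_1-z_1^\star(w)|+|e|)$, so Assumption 3 holds as well.

For $\nu=0$, the same regulator therefore achieves $e(t)\to0$ almost surely. Here the steady-state input depends on the entire future of the exosystem, which may be chaotic.

### C. Example 3: Failure for a Smooth Cost

**Theorem 3.** For every $T>0$ there are a set $U$, a first-order linear plant, a polynomial exosystem, and a $C^\infty$ cost $\ell=e^2$ with the following properties. Assumptions 1–3 hold, except for the analyticity of $\ell$, and $G_j$ is bounded. There is $c>0$ such that every regulator, even one designed for this system with $\nu=0$, has an initial state in $X$ from which, almost surely,

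$$\liminf_{j\to\infty}\frac1j\int_0^{jT}e^2\,dt\ge c.$$

*Proof:* For suitable parameters, the periodically forced damped Duffing oscillator has a transverse homoclinic orbit. Some iterate of its period map then has a compact invariant set $\Lambda$ on which it is conjugate to the full shift on the symbols $\pm1$ [28, Chs. 4–5].

Rescale time so that this iterate takes time $T$. Write the forcing as a polynomial in the state of a harmonic oscillator of period $T$. The result is a forward complete polynomial exosystem in $\mathbb R^4$, with $\Lambda$ placed at phase zero. Let $\xi_0,\xi_1,\dots$ be the symbols of $w(0)\in\Lambda$.

Let $b\not\equiv0$ be a smooth function supported in $[T/4,3T/4]$. The points reached at these phases from $\{\xi_0=1\}$ and from $\{\xi_0=-1\}$ form two disjoint compact sets. Multiply a smooth function that equals $\pm1$ on these sets by a smooth extension of $b$ as a function of the oscillator state. This gives $z^\circ\in C^\infty$ with

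$$z^\circ(w(jT+t))=\xi_j\,b(t),\qquad0\le t\le T.$$

Take $\dot z=-z+u$, $e=z-z^\circ(w)$, and $U=\{a(b+\dot b):|a|\le1\}$. Let $X$ be the product of a large interval with $\Lambda$. The input $\xi_j(b+\dot b)$ gives $\dot e=-e$, so $G_j\le W\le z^2/2$. Assumptions 2 and 3 thus hold with $S=H^\star=0$ and $\mathcal A=\{0\}\times\Lambda$.

Now let $z(0)=0$ and let the symbols be independent fair signs. The trajectory $z$ during period $j$ depends only on $\xi_0,\dots,\xi_{j-1}$ and the regulator's draws. Over that period,

$$\int e^2\ge\int b^2-2\xi_j\int zb.$$

The last terms are bounded martingale differences, so their average tends to zero almost surely. The claim follows with $c=\int_0^Tb^2\,dt$, and Fubini's theorem provides a fixed initial state. $\Box$

## VI. CONCLUSION

For bounded, forward complete analytic systems with a compact convex input set, one exact cost measurement per period and a vanishing dither almost surely suffice to learn all future responses. A single regulator then matches full information on average if past inputs cause no lasting loss. It tracks the moving optimum exactly under the dissipativity and stabilizability conditions of Assumption 3. Analyticity cannot be weakened to smoothness. Convergence rates and computationally efficient versions, for instance based on Gaussian process regression, remain open.

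## VII. APPENDIX

### A. The Proof of Lemma 2

First let $g$ be holomorphic on $D_r$, with $|g|\le B$ and $|g(0)|\ge a$. Map $D_r$ conformally onto the unit disc with $0\mapsto0$. Choose a smaller concentric disc that contains the image of $[0,1]$ in its interior. All constants below depend only on $r$.

By Jensen's formula, $g$ has at most $Cb$ zeros in the smaller disc. Dividing by their Blaschke product leaves a function $g_1$ that has no zeros there and satisfies $|g_1|\le B$ and $|g_1(0)|\ge a$. Harnack's inequality for $\log(B/|g_1|)$ gives $|g_1|\ge a\exp(-Cb)$ on $[0,1]$. The Blaschke factor of a zero $\theta_j$ has modulus at least $|\theta-\theta_j|/C$ on $[0,1]$. Hence

$$|g(\theta)|\ge a\exp(-C'b)\,|P(\theta)|,\qquad\theta\in[0,1],$$

for a monic polynomial $P$ of degree at most $C'b$.

Pólya's inequality states that, for a monic polynomial of degree $d\ge1$, the set $\{\theta\in\mathbb R:|P(\theta)|\le\delta\}$ has measure at most $4\delta^{1/d}$ [29]. If $t\exp(C'b)<1$, it gives

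$$\operatorname{meas}\{\theta\in[0,1]:|g(\theta)|\le ta\}\le11\,t^{1/(C'b)}, \tag{15}$$

the set being empty when $P=1$. If $t\exp(C'b)\ge1$, then (15) is trivial.

Now regard the function $g$ of the lemma as a function on $\Sigma$, through $\sigma\mapsto\bar{\mathbf u}+\sum\sigma_i(\mathbf d^i_l-\bar{\mathbf u})$. At some vertex $v$ we have $|g|\ge a$. A uniform point of $\Sigma$ has the form $(1-\theta)v+\theta v'$, where $v'$ lies on the opposite face and $\theta$ is independent of $v'$, with density $R\theta^{R-1}\le R$.

By (15) on each ray, $\{|g|\le ta\}$ has relative volume at most $11R\,t^{1/(C'b)}$ in $\Sigma$. The dither is uniform on $\Sigma/R$, which has relative volume $R^{-R}$. This proves the lemma with $C_r=\max\{11,C'\}$. $\Box$

### B. The Proof of Lemma 3

Choose a length at most $ml$ at which $|\psi-\psi'|$ reaches $2^{-l}$. For $\mathbf v\in U^{ml}$, let $g(\mathbf v)$ be the value of $\psi-\psi'$ on the prefix of that length. Then $g$ is of class $(r,2K)$ with $r=K^{-ml}$, and has Lipschitz constant $2K^{ml}$.

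Take $A$ so large that the first $A$ test blocks are $2^{-l-2}K^{-ml}$-dense in $U^m$. There are blocks $\mathbf v_1,\dots,\mathbf v_l$ among them with $|g(\mathbf v_1\cdots\mathbf v_l)|\ge a_0:=2^{-l-1}$. Define

$$b_j=1+\log(2K/a_j),\qquad t_j=(2lC_rR^{R+1})^{-C_rb_j},\qquad a_{j+1}=t_ja_j/2.$$

Then $b_{j+1}\le CR^2b_j$, where $C$ depends only on $K,m,l$. So if $A$ is large enough in terms of $K,m,l$, we have $2K^{ml}\exp(-R^A)\le a_l$ for all $R\ge2$.

Suppose that $|g(\mathbf u_1\cdots\mathbf u_j\mathbf v_{j+1}\cdots\mathbf v_l)|\ge a_j$ and $A\le R_{j+1}\le R$. Apply Lemma 2 to $g$ as a function of block $j+1$ alone. With probability at least $1-1/(2l)$, substituting the dither for $\mathbf v_{j+1}$ leaves $|g|\ge2a_{j+1}$. Substituting $\mathbf u_{j+1}$ for the dither changes $g$ by at most $2K^{ml}\kappa\le a_{j+1}$.

By induction, $|g(\mathbf u_1\cdots\mathbf u_l)|\ge a_l\ge\kappa$ with probability at least $p^l(1-1/(2l))^l\ge p^l/2$. The argument is valid for all sufficiently large $A$, so the required monotonicity and lower bound can be imposed. $\Box$

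### C. The Proof of Lemma 4

We use two classical results.

- *Frisch's theorem* [30]: the ring of germs of real analytic functions along a compact semianalytic set is Noetherian.
- *Cartan's closure theorem* [31, Thm. 6.3.5]: if holomorphic functions converge uniformly near a point, and their germs there belong to an ideal of the ring of holomorphic germs, then so does the germ of the limit.

*Step 1: Finitely many words control all others.* Let $Q$ be a finite union of closed cubes with $X\subset Q\subset\Omega$. For a word $\mathbf v$, put

$$\Delta_{\mathbf v}(x,x')=\phi_x(\mathbf v)-\phi_{x'}(\mathbf v).$$

By Assumption 1, all these functions are analytic on $\Omega\times\Omega$. By Frisch's theorem on $Q\times Q$, there is $L$ such that the ideal generated by all $\Delta_{\mathbf d^i_l}$ is generated by those with $i,l\le L$. Define

$$\rho(x,x')=\max_{i,l\le L}|\Delta_{\mathbf d^i_l}(x,x')|.$$

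Take $r$ from Lemma 1(a) for all lengths up to $L+1$. Let $\mathcal H$ be the Banach space of bounded holomorphic functions on $Q_r\times Q_r$. Let $\mathcal I\subset\mathcal H$ consist of the functions whose germ at every point of $X\times X$ lies in the ideal of these finitely many generators. By Cartan's theorem, $\mathcal I$ is a closed subspace.

By compactness, each $g\in\mathcal I$ satisfies $|g|\le C_g\rho$ on $X\times X$. Apply the uniform boundedness principle to the functionals $g\mapsto g(x,x')/\rho(x,x')$ with $\rho(x,x')>0$. It gives a single constant $C$ such that

$$|g|\le C\|g\|_{\mathcal H}\,\rho\quad\text{on }X\times X,\qquad g\in\mathcal I.$$

For lengths at most $L+1$, we have $\Delta_{\mathbf v}\in\mathcal I$ for test words, and hence for all words by density and Lemma 1(a). The map $\theta\mapsto\Delta_{(1-\theta)\mathbf u+\theta\mathbf v}$ is holomorphic from $D_r$ to $\mathcal H$, by boundedness and Cauchy's estimates. Its image in $\mathcal H/\mathcal I$ vanishes on $[0,1]$, and therefore on $D_r$. Thus there is $C_1\ge1$ such that, for all $x,x'\in X$ and $l\le L+1$,

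$$\mathbf v\mapsto\Delta_{\mathbf v}(x,x')\ \text{ is of class }\ \big(r,\,C_1\rho(x,x')\big)\ \text{ on }U^l. \tag{16}$$

Since $\Delta_{\mathbf v}(F(x,u),F(x',u))=\Delta_{u\mathbf v}(x,x')$, it follows that

$$\rho(F(x,u),F(x',u))\le C_1\rho(x,x'),\qquad\|\phi_x-\phi_{x'}\|_j\le C_1^j\rho(x,x'). \tag{17}$$

*Step 2: A fixed pair of states.* Let $\rho(x,x')>0$, and let $\mathbf u$ be an $(i+L)$-dither of a word of length $L$. Choose a generator that attains $\rho(x,x')$, and apply Lemma 2 to the value of $\Delta$ on the prefix of that length. By (16),

$$\mathbb P\big(|\phi_x[\mathbf u]-\phi_{x'}[\mathbf u]|\le t\rho(x,x')\big)\le C_r(i+L)^{i+L+1}t^\gamma, \tag{18}$$

where $\gamma=1/(C_r(1+\log C_1))$ does not depend on the pair or on $i$. Fix $J$ with $\gamma J\ge4n+1$.

*Step 3: All pairs.* For $a\in\mathbb N$, let $Z_a\subset X\times X$ be a $4^{-a}$-net with at most $C2^{4na}$ points. Follow a pair of states through the $J$ pieces of $\mathbf c^i$. Say that a piece *fails* if $\rho$ is positive at its start and the two outputs on the piece differ by at most $2^{-a}$ times that value of $\rho$.

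The pieces are drawn independently, so (18) can be applied to them successively. The probability that all $J$ pieces fail for some pair in $Z_a$ is therefore at most

$$C2^{4na}\big(C_r(i+L)^{i+L+1}2^{-\gamma a}\big)^J\le C'(i+L)^{(i+L+1)J}\,2^{-a}.$$

This is summable over $i\ge1$ and $a\ge i^2$. By the Borel–Cantelli lemma, there is almost surely an $a_0$ such that it never happens for $a\ge i^2+a_0$.

For a pair $(x,x')$, let $\delta=|\phi_x[\mathbf c^i]-\phi_{x'}[\mathbf c^i]|$, and let $\rho^+$ be the value of $\rho$ after $\mathbf c^i$. By Lemma 1(a), both are Lipschitz functions on $X\times X$, uniformly in $i$.

Suppose that $\delta\le4^{-a}$ with $a\ge i^2+a_0$. The nearest pair in $Z_a$ has output difference at most $C4^{-a}$, and one of its pieces does not fail. At the start of that piece, $\rho\le C2^{-a}$. By (17) and the Lipschitz property, the original pair has $\rho^+\le C_22^{-a}$.

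If $0<\delta\le4^{-i^2-a_0}$, choose the largest such $a$, which gives $\rho^+\le2C_2\delta^{1/2}$. If $\delta=0$, let $a\to\infty$. If $\delta>4^{-i^2-a_0}$, use the boundedness of $\rho$. In all cases

$$\rho^+\le C_3\,2^{i^2+a_0}\,\delta^{1/2}.$$

Together with (17), this gives (6) for every $K\ge C_1\max\{1,C_32^{a_0}\}$. $\Box$
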